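# Sharp Stationarity Bounds for the Hybrid FR-CD Conjugate Gradient Method on Locally Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deepho, Abubakar, Malik, Ibrahim and Kiri proved that their hybrid FR-CD conjugate gradient method drives the gradient to zero when the gradient is Lipschitz and the level set is bounded. We extend this theorem, with the same search direction, to every locally Lipschitz function that is bounded below. Gradients are replaced by Clarke subgradients, and null steps are allowed. Under the standard Wolfe conditions, the distance from zero to the subdifferential at any cluster point is at most an explicit multiple of the diameter of that subdifferential. The multiple is $O(\lambda^{-1/3})$ as the safeguard parameter $\lambda$ tends to zero. Under the strong Wolfe conditions with parameter $\sigma\le1/2$, the distance is at most $(1+O(\sigma))\max\{\sin(\frac12\arctan\lambda),\sqrt{\sigma/2}\}$ times the largest subgradient norm at the point. Both estimates have finite-time versions. For $\sigma\le1/3$ and truncation parameter $\bar t\le1/2$, the first is optimal up to an absolute constant and the second up to a factor $1+O(\sigma)$.

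**Keywords:** Unconstrained optimization, Conjugate gradient method, Wolfe line search, Clarke subdifferential, Global convergence.

**Mathematics subject classification:** 65K10, 90C26, 49J52.

## 1. INTRODUCTION

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is locally Lipschitz and bounded below. We write $\partial f$ for the Clarke subdifferential [5] and call $x$ stationary if $0\in\partial f(x)$.

A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$
where $d_k$ combines $d_{k-1}$ with a vector $g_k\in\partial f(x_k)$. The Fletcher-Reeves (FR) and conjugate descent (CD) coefficients of $d_{k-1}$ are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}.$$

Deepho et al. [7] merged these coefficients into a three-term direction with parameters $\lambda>0$ and $\bar t\in[0,1)$. Their Theorem 2.6 states that $\|g_k\|\to0$ under the standard Wolfe conditions if the level set is bounded and the gradient is Lipschitz. Its proof uses only sufficient descent and a bound on $\|d_k\|/\|g_k\|$. For such directions the Lipschitz hypothesis can be relaxed to continuous differentiability; see Li, Ni and Zhang [10].

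Less is known without differentiability. Wolfe [13] introduced a conjugate subgradient method for convex functions. Bethke, Griewank and Walther [4] adapted it to semismooth functions, using pairs of directionally active generalized gradients, and showed that it can converge only to stationary points. Zhang et al. [14] gave a randomized method with a complexity bound for the stationarity notion of Goldstein [8]. These methods were designed for nonsmooth problems.

For methods designed for smooth problems and run with Wolfe steps, the analyses we know treat particular functions. Lewis and Overton [9] studied BFGS on the Euclidean norm. Asl and Overton [1, 2, 3] considered $a|x^{(1)}|+\sum_{i\ge2}x^{(i)}$. They found conditions under which the gradient method and scaled memoryless BFGS fail on it, and proved that unscaled memoryless BFGS succeeds.

Here we analyze the method of [7] on the whole class (1.1). Let $\sigma$ be the curvature parameter of the line search, and set
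$$\Omega=\min\left\{1,\ \max\left\{\lambda^{1/3},\ \sqrt{\lambda/\sigma},\ \frac{\lambda}{\bar t\min\{\bar t,\sigma\}}\right\}\right\},\tag{1.3}$$
with $\Omega=1$ if $\bar t=0$. Under the standard Wolfe conditions, every cluster point $x^*$ satisfies
$$\operatorname{dist}(0,\partial f(x^*))\le\frac{10}{(1-\sigma)\Omega}\operatorname{diam}\partial f(x^*).\tag{1.4}$$
The right side vanishes for continuously differentiable $f$, so (1.4) contains the theorem of [7]. Under the strong Wolfe conditions with $\sigma\le1/2$, we also have
$$\operatorname{dist}(0,\partial f(x^*))\le K\max_{g\in\partial f(x^*)}\|g\|,\tag{1.5}$$
where
$$K=\frac{K_0}{(1-\sigma-\sigma^2)^4},\qquad K_0=\max\left\{\sin\left(\tfrac12\arctan\lambda\right),\sqrt{\sigma/2}\right\}.$$
When $\lambda$ and $\sigma$ are small enough for the given function, the strong Wolfe analysis gives exact stationarity on piecewise affine functions and linear convergence on Lipschitz convex functions with sharp minima.

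For $\bar t\le1/2$ and $\sigma\le1/3$, the constant in (1.4) is optimal up to an absolute factor, and the best constant in (1.5) lies between $(1+\sigma)^{-3/2}K_0$ and $K$. The two properties used in [7] cannot yield either estimate for small $\lambda$ (Remark 3.2). To our knowledge, no such bounds were previously available for a CG method.

Section 2 recalls the method and proves the estimates. Section 3 constructs the examples that show their sharpness.

## 2. ALGORITHM AND THEORETICAL RESULTS

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method stops at a stationary point if $g_k=0$, so we assume that this never happens. The direction of [7] is $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-g_k+\frac{\|g_k\|^2}{w_k}(1-u_k)d_{k-1}-t_ku_kg_k,\qquad u_k=\frac{g_k^Td_{k-1}}{w_k},\tag{2.1}$$
where
$$w_k=\max\{\lambda\|d_{k-1}\|\|g_k\|,\ -g_{k-1}^Td_{k-1},\ \|g_{k-1}\|^2\},\tag{2.2}$$
$$t_k=\min\left\{\bar t,\ \max\left\{0,\frac{g_k^T(y_{k-1}-s_{k-1})}{\|g_k\|^2}\right\}\right\}.\tag{2.3}$$
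As in [7, Lemma 2.2], taking the inner product with $g_k$ gives
$$-g_k^Td_k=r_k\|g_k\|^2,\qquad r_0=1,\quad r_k=1-(1-t_k)u_k+u_k^2\ge\tfrac34.$$

Fix $0<\theta<\sigma<1$ and $g_0\in\partial f(x_0)$. The line search returns any $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$ that satisfy the standard Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\theta\alpha_kg_k^Td_k,\tag{2.4}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.5}$$
The strong Wolfe conditions require in addition that
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{2.6}$$
Null steps $\alpha_k=0$ are admitted, as in conjugate subgradient methods [13]. If $f$ is continuously differentiable, (2.5) excludes them and the method is exactly that of [7].

**Assumption 2.1.** *The function $f$ is locally Lipschitz and $\Delta=f(x_0)-\inf f<\infty$.*

This assumption and (2.4)-(2.5) are in force throughout the section. We use the following facts from [5]. The map $\partial f$ is locally bounded and upper semicontinuous, with nonempty compact convex values. The generalized directional derivative satisfies $f^\circ(x;d)=\max_{g\in\partial f(x)}g^Td$.

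**Lemma 2.2.** *At every iteration some pair $(\alpha_k,g_{k+1})$ satisfies (2.4)-(2.6).*

*Proof.* Put $a=-g_k^Td_k>0$. The function $f(x_k+\alpha d_k)+\theta a\alpha$ has a minimizer $\alpha_k$ on $[0,\infty)$, and this minimizer satisfies (2.4). Minimality gives $f^\circ(x_{k+1};d_k)\ge-\theta a$, so some $g\in\partial f(x_{k+1})$ has $g^Td_k\ge-\theta a$.

If $\alpha_k>0$, the same argument in the direction $-d_k$ gives a subgradient with $g^Td_k\le-\theta a$. If $\alpha_k=0$, then $g_k$ is such a subgradient. A convex combination has $g_{k+1}^Td_k=-\theta a$. ∎

We normalize the directions as in the analysis of Dai and Yuan [6]:
$$v_k=\frac{d_k}{-g_k^Td_k},\qquad V_k=\|v_k\|,\qquad n_k=\frac{v_k}{V_k}.$$
For $k\ge1$ we also put
$$p_k=\frac{d_{k-1}}{w_k},\qquad P_k=\|p_k\|,\qquad q_k=\frac{1-u_k}{r_k},\qquad\chi_k=q_ku_k.$$
Then $g_k^Tv_k=-1$, $p_k=P_kn_{k-1}$ and $u_k=g_k^Tp_k$. By (2.2),
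$$P_k=\min\left\{\frac1{\lambda\|g_k\|},\ \min\{1,r_{k-1}\}V_{k-1}\right\}.\tag{2.7}$$
In particular $P_k\le V_{k-1}$. Hence (2.5) implies $u_k\ge-\sigma$, and (2.6) implies $|u_k|\le\sigma$.

**Lemma 2.3.** *For $k\ge1$ we have $|\chi_k|<1$ and*
$$v_k=q_kp_k-(1+\chi_k)\frac{g_k}{\|g_k\|^2},\qquad V_k^2=q_k^2P_k^2+\frac{1-\chi_k^2}{\|g_k\|^2},\tag{2.8}$$
$$0\le q_k\le1+t_k\min\{t_k,\sigma\}\ \text{ if }u_k\le1,\qquad-\tfrac13\le q_k<0\ \text{ if }u_k>1.\tag{2.9}$$
*With $\kappa=1+2/\lambda$, for all $k\ge0$,*
$$1\le\|g_k\|V_k\le\kappa,\qquad f(x_k)-f(x_{k+1})\ge\frac\theta\kappa\|g_k\|\|s_k\|.\tag{2.10}$$

*Proof.* We drop the index $k$. Since $u>-1$ and $0\le t<1$,
$$r(1+\chi)=1+tu>0,\qquad r(1-\chi)=1-(2-t)u+2u^2>0.$$
Dividing (2.1) by $r\|g\|^2$ gives the first identity in (2.8). Squaring it and using $q\,g^Tp=\chi$ gives the second.

If $u>1$, then $r\ge1-u+u^2\ge3(u-1)$. If $0\le u\le1$, then $r\ge1-u$. If $-\sigma\le u<0$, then $r\ge1$ and
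$$q-1=\frac{|u|(t-|u|)}r\le t\min\{t,\sigma\}.\tag{2.11}$$
This proves (2.9).

Now (2.7)-(2.9) give $\|g\|V\le|q|/\lambda+1\le\kappa$, and $g^Tv=-1$ gives $\|g\|V\ge1$. For $k=0$ we have $\|g\|V=1$. Finally, (2.4) says that $f(x_k)-f(x_{k+1})\ge\theta\|s_k\|/V_k$. ∎

The next two lemmas bound the time that the subgradients can spend in a set away from the origin. Put
$$\omega=\frac{(1-\sigma)\Omega}{10},\qquad\hat t=\min\{\bar t,\Omega\},\qquad\nu=\hat t\min\{\hat t,\sigma\}.$$
Since $\nu=\min\{\Omega^2,\ \Omega\sigma,\ \bar t\min\{\bar t,\sigma\}\}$, definition (1.3) shows that
$$\Omega\nu\le\lambda,\quad\text{with equality if }\Omega<1.\tag{2.12}$$

**Lemma 2.4.** *Let $m>0$, and suppose that*
$$\|g_i\|\ge m,\qquad\|g_i-g_j\|+\|x_i-x_j\|\le\omega m\qquad(k_0\le i,j\le k_0+T).$$
*Then $T<T_1:=\lceil7\kappa(1+\log\kappa)\rceil$.*

*Proof.* By (2.3), $t_k\le\hat t$ for $k_0<k\le k_0+T$. Split $\{k_0,\dots,k_0+T-1\}$ into blocks of consecutive indices, starting a new block at each $k>k_0$ with $u_k>1$. Let $\{i,\dots,j\}$ be a block, and set
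$$S=\sum_{k=i}^j\frac1{mV_k}.$$
For $i<k\le j$, the vector $q_kp_k$ is a nonnegative multiple of $n_{k-1}$. The triangle inequality and (2.8) therefore give
$$\|n_k-n_{k-1}\|\le\frac{2\|v_k-q_kp_k\|}{V_k}\le\frac4{mV_k}.$$
Condition (2.5) is equivalent to $y_k^Tn_k\ge(1-\sigma)/V_k$. Summation by parts yields
$$\begin{aligned}(1-\sigma)mS\le\sum_{k=i}^jy_k^Tn_k&=(g_{j+1}-g_i)^Tn_j+\sum_{k=i+1}^j(g_k-g_i)^T(n_{k-1}-n_k)\\&\le\omega m(1+4S).\end{aligned}$$
Hence $S\le\Omega/6$. Since $mV_k\le\kappa$, the block has at most $\kappa\Omega/6$ elements, and each of them satisfies $6\le mV_k\le\kappa$.

By (2.7) and (2.8),
$$\frac{V_k}{V_{k-1}}\le|q_k|+\frac1{mV_{k-1}}.$$
For $i<k\le j$ we have $|q_k|\le1+\nu$. Also $\nu\Omega\kappa\le3$ by (2.12). Thus
$$V_j\le V_i\exp\big(\nu(j-i)+S\big)\le\exp(2/3)\,V_i.$$
If another block starts at $j+1$, then $|q_{j+1}|\le1/3$, so
$$V_{j+1}\le\left(\tfrac13+\tfrac16\right)V_j\le\tfrac12\exp(2/3)\,V_i\le\exp(-1/40)\,V_i.$$
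It follows that there are at most $1+40\log\kappa$ blocks. Therefore $T\le\kappa(1+40\log\kappa)/6<T_1$. ∎

**Lemma 2.5.** *Let (2.6) hold with $\sigma\le1/2$, and let $\varrho>K$. There is an integer $T_2$, depending only on $\lambda,\sigma,\varrho$, with the following property. If $e$ is a unit vector, $M>0$, and*
$$e^Tg_k\ge\varrho M,\qquad\|g_k\|\le M\qquad(k_0\le k\le k_0+T),$$
*then $T<T_2$.*

*Proof.* The relations used below are unchanged when $g_k$ is divided by $M$ and $v_k,p_k$ are multiplied by $M$. We may therefore take $M=1$. All indices lie in $(k_0,k_0+T]$.

Put $\eta=\sigma+\sigma^2$ and $Q=1-\eta$, so that $1+\eta\le1/Q$. We claim that
$$r_k\ge Q,\qquad|\chi_k|\le\eta,\qquad q_k\min\{1,r_k\}=\frac{1-u_k}{\max\{1,r_k\}}\ge Q.\tag{2.13}$$
For $0\le u_k\le\sigma$, this follows from $1-u_k\le r_k\le1+\sigma^2$. For $-\sigma\le u_k<0$, it follows from $1\le r_k\le1+|u_k|+u_k^2$.

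We first bound $P_k$ from below. Let $\ell=\max\{\lambda,\sqrt{2\sigma/Q^3}\}$. Then
$$(1-Q^2)\ell^{-2}\le(1+\sigma)Q^3\le Q^2(1-\eta^2).$$
Consequently (2.7), (2.8) and (2.13) give
$$P_{k+1}^2\ge\min\{\ell^{-2},\ Q^2P_k^2+(1-Q^2)\ell^{-2}\},$$
and by induction
$$P_{k_0+1+j}^2\ge(1-Q^{2j})\ell^{-2}.\tag{2.14}$$

Next we follow $\psi_k=-e^Tn_k\in[-1,1]$. Set
$$c_k=\frac{q_kP_k}{V_k},\qquad Y_k=\frac{V_k+q_kP_k}{1-\chi_k}.$$
The second identity in (2.8) gives $(1-c_k)Y_k=(1+\chi_k)/(\|g_k\|^2V_k)$. The first then becomes
$$\psi_k=c_k\psi_{k-1}+(1-c_k)Y_k\,e^Tg_k.\tag{2.15}$$
By (2.8), (2.10) and (2.13),
$$0<c_k\le\bar c:=\sqrt{1-(1-\eta^2)/\kappa^2}<1,\qquad Y_k\ge Q^2\left(P_k+\sqrt{1+P_k^2}\right).$$
Let $\varphi=\frac12\arctan\ell$ and $Y=Q^2\cot\varphi=Q^2(\ell^{-1}+\sqrt{1+\ell^{-2}})$. Since $\sin\varphi\le Q^{-3/2}K_0$ and $\varrho>Q^{-4}K_0$,
$$\varrho^2(1+Y^2)\ge\frac{\varrho^2Q^4}{\sin^2\varphi}>\frac1Q\ge1+\sigma.$$
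Choose $\tau\in(0,\varrho Y)$ with $(\varrho Y-\tau)^2+\varrho^2>1+\sigma$.

By (2.14), $Y_ke^Tg_k\ge\varrho Y-\tau/2$ after a number of steps that depends only on $\lambda,\sigma,\varrho$. From then on, (2.15) shows that the positive part of $\varrho Y-\tau/2-\psi_k$ is multiplied by at most $\bar c$ at each step. Initially it is at most $\varrho Y+1$. Hence there is $T_2=T_2(\lambda,\sigma,\varrho)$ such that, if $T\ge T_2$, then $\psi_k\ge\varrho Y-\tau$ for $k=k_0+T-1$. For this $k$,
$$(e^Tn_k)^2+(e^Tg_{k+1})^2>1+\sigma.$$

The left side is at most the largest eigenvalue of the Gram matrix of $n_k$ and $g_{k+1}$. By (2.6) and (2.10), that eigenvalue is at most
$$1+|n_k^Tg_{k+1}|\le1+\sigma/V_k\le1+\sigma.$$
This contradiction proves that $T<T_2$. ∎

For $\delta\ge0$, the Goldstein subdifferential [8] is the compact convex set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial f(z).$$
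Let $m_\delta(x)$ and $M_\delta(x)$ be the smallest and largest norms of its elements, and let $D_\delta(x)$ be its diameter. By upper semicontinuity, these tend to $m_0(x)$, $M_0(x)$ and $D_0(x)$ as $\delta\downarrow0$.

**Theorem 2.6.** *Let Assumption 2.1 hold, and let the iterates be generated by (1.2) and (2.1)-(2.5). Let $\delta,\varepsilon>0$ be arbitrary.*

*(i) All but at most $8\kappa^2(1+\log\kappa)\Delta/(\theta\delta\varepsilon)$ indices $k$ satisfy*
$$m_\delta(x_k)\le\max\left\{\varepsilon,\ \frac{10\,(D_\delta(x_k)+2\delta)}{(1-\sigma)\Omega}\right\}.\tag{2.16}$$
*Every cluster point satisfies (1.4).*

*(ii) Suppose also that (2.6) holds with $\sigma\le1/2$, and let $\varrho>K$. All but at most $\kappa T_2\Delta/(\theta\delta\varepsilon)$ indices $k$ satisfy*
$$m_\delta(x_k)\le\max\{\varepsilon,\ \varrho M_\delta(x_k)\}.\tag{2.17}$$
*Every cluster point satisfies (1.5).*

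*Proof.* Put $T=T_1$ in case (i) and $T=T_2$ in case (ii). Call $k$ exceptional if it violates (2.16) or (2.17), respectively.

Suppose that $k$ is exceptional and that $x_k,\dots,x_{k+T}$ all lie within distance $\delta$ of $x_k$. Then $g_k,\dots,g_{k+T}\in\partial_\delta f(x_k)$. In case (i), this contradicts Lemma 2.4 with $m=m_\delta(x_k)$. In case (ii), let $e$ be the normalized shortest element of $\partial_\delta f(x_k)$. Then $e^Tg\ge m_\delta(x_k)$ on this set, which contradicts Lemma 2.5 with $M=M_\delta(x_k)$.

The iterates therefore leave the ball within $T$ steps. The steps up to the first exit have total length greater than $\delta$, and each starts with a subgradient of norm at least $\varepsilon$. By (2.10),
$$f(x_k)-f(x_{k+T})\ge\theta\delta\varepsilon/\kappa.\tag{2.18}$$
Select the first exceptional index, then the first one that is at least $T$ later, and so on. By (2.18), at most $\kappa\Delta/(\theta\delta\varepsilon)$ indices are selected. Every exceptional index lies in $[k,k+T)$ for some selected $k$. Since $T_1\le8\kappa(1+\log\kappa)$, both counts follow.

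Now let $x^*$ be a cluster point. Infinitely many $k$ satisfy $\|x_k-x^*\|\le\delta$, and for them $\partial_\delta f(x_k)\subset\partial_{2\delta}f(x^*)$. If (1.4) fails, choose $\delta$ with $D_{2\delta}(x^*)+2\delta<\omega m_{2\delta}(x^*)$. If (1.5) fails in case (ii), choose $\varrho>K$ and $\delta$ with $\varrho M_{2\delta}(x^*)<m_{2\delta}(x^*)$. In either case take $0<\varepsilon<m_{2\delta}(x^*)$. Then infinitely many indices are exceptional, which is impossible. ∎

**Corollary 2.7.** *In the setting of Theorem 2.6, the following hold.*

*(a) If $f$ is continuously differentiable and $\{x:f(x)\le f(x_0)\}$ is bounded, then $\|g_k\|\to0$.*

*(b) If $f$ is piecewise affine with finitely many pieces, (2.6) holds, and $\lambda,\sigma$ are small enough depending on $f$, then every cluster point is stationary.*

*(c) Let $f$ be convex and $G$-Lipschitz, with minimum $f^*$ attained on the set $X^*$, and suppose that $f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)$ for all $x$. If (2.6) holds with $\sigma\le1/2$ and $K<\mu/G$, then $f(x_k)\to f^*$ and $x_k$ converges to a minimizer, both R-linearly.*

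*Proof.* (a) The iterates are bounded and $D_0\equiv0$. By (1.4), the gradient vanishes at every cluster point.

(b) The map $\partial f$ takes finitely many values. Hence $m_0/M_0$ has a positive lower bound on the nonstationary points. For small $\lambda$ and $\sigma$, the constant $K$ is below this bound.

(c) Fix $\varrho\in(K,\mu/G)$. Suppose that $x_k\notin X^*$, let $\bar x$ be its projection on $X^*$, and put
$$R=\|x_k-\bar x\|,\qquad e=(x_k-\bar x)/R,\qquad\delta=(\mu/G-\varrho)R/2.$$
If $\|z-x_k\|\le\delta$ and $g\in\partial f(z)$, then
$$g^T(x_k-\bar x)\ge f(z)-f^*-G\delta\ge\mu R-2G\delta=\varrho GR.$$
Lemma 2.5 applies with $M=G$, so (2.18) holds with $\varepsilon=\varrho G$. Since $f(x_k)-f^*\le GR$,
$$f(x_{k+T_2})-f^*\le\left(1-\frac{\theta\varrho(\mu/G-\varrho)}{2\kappa}\right)(f(x_k)-f^*).$$
Moreover, (2.10) gives $\|s_k\|\le\kappa(f(x_k)-f^*)/(\theta\varrho G)$. Both inequalities also hold if $x_k\in X^*$, because all later steps are then null. The claims follow. ∎

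*Remark 2.8.* Part (a) contains [7, Theorem 2.6]. The experiments in [7] use $\bar t=0.03$, $\lambda=0.01$ and $\sigma=0.02$. For these values $\Omega=1$, the constant in (1.4) is less than $11$, and $K<0.109$. Example 3.1 shows that $K$ cannot be replaced by $0.097$.

Theorem 2.6 counts iterations. It does not bound the cost of a line search, which at a kink may have to select a suitable subgradient.

## 3. EXAMPLES

The examples below are exact constructions in $\mathbb R^2$. All level sets are bounded, all step sizes are positive, and $f$ is smooth near every iterate with $g_k=\nabla f(x_k)$. Thus the examples use neither null steps nor a choice of subgradient. The first one builds on the zigzag studied by Asl and Overton [1].

**Example 3.1.** *Let $\bar t\le1/2$ and $0<\bar u\le1/4$. There are a convex piecewise affine $f$ and a run of the method that satisfies (2.4) and*
$$0\le g_{k+1}^Td_k\le-\frac{\bar u}{1-\bar u}\,g_k^Td_k,\tag{3.1}$$
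*and converges to a point $x^*$ with $M_0(x^*)=1$ and*
$$m_0(x^*)\ge\max\left\{\sin\left(\tfrac12\arctan\lambda\right),\ (1-\bar u)\sqrt{\bar u/2}\right\}.\tag{3.2}$$

*Proof.* We consider two choices of a pair $(u,w)$:

- (A) $u=0$ and $w=\sqrt{1+\lambda^2}$;
- (B) $u=\bar u$ and $w=1$, allowed only if $\lambda^2\le2\bar u$.

For either choice, put
$$\beta=\frac{1-u}w,\qquad A=\frac{1+\bar tu}{1-\beta^2},\qquad r=1-(1-\bar t)u+u^2,$$
and define $\varphi\in(0,\pi/4)$ by $\cos2\varphi=\beta+uw/A$.

In case (A), $\varphi=\frac12\arctan\lambda$. In case (B), $2\sin^2\varphi=u(1-1/A)\ge\bar u(1-\bar u)^2$. If (B) is not allowed, then (A) gives
$$2\sin^2\varphi\ge1-(1+2\bar u)^{-1/2}\ge\bar u-\tfrac32\bar u^2\ge\bar u(1-\bar u)^2.$$
So for some allowed choice, $\sin\varphi$ is at least the right side of (3.2). We fix that choice.

*A cycle of directions.* Let
$$g^\pm=(\pm\cos\varphi,\ \sin\varphi),\qquad d^\pm=-A(g^\pm+\beta g^\mp).$$
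Direct substitution gives
$$d^\pm=-(1+\bar tu)g^\pm+\beta d^\mp,\qquad(g^\mp)^Td^\pm=uw,\qquad(g^\pm)^Td^\pm=-r,$$
and $\|d^\pm\|^2=A(r-u(1-u))$. In case (A), $\lambda\|d^\pm\|=w$. In case (B),
$$\|d^\pm\|^2\le\frac{(1+u/2)(1-3u/2+2u^2)}{u(2-u)}\le\frac1{2u}\le\frac1{\lambda^2}.$$
In both cases $r<w$ and $w=\max\{\lambda\|d^\pm\|,r,1\}$. Hence (2.1) maps $d^\mp$ to $d^\pm$ whenever the gradient changes from $g^\mp$ to $g^\pm$ and $t_k=\bar t$.

*The first step.* Put $g_0=-wd^-/\|d^-\|^2$ and $\alpha_0=1/(2\|g_0\|)$. Then
$$\|g_0\|\ge\lambda,\qquad g_0^Tg^+=-u\|g_0\|^2,\qquad g_0^Tg^-=(r/w)\|g_0\|^2.$$
Choose $0<c<\alpha_0\|g_0\|^2\min\{1-r/w,\ 1-\theta\}$, and let
$$f(x)=\max\{(g^+)^Tx,\ (g^-)^Tx,\ g_0^Tx-c,\ \|x\|_\infty-1\}.$$
Take $x_1=(\xi,0)$ and $x_0=x_1+\alpha_0g_0$ with $\xi>0$ small. Only the third piece is active at $x_0$, and only the first is active at $x_1$. The step from $x_0$ to $x_1$ satisfies (2.4) and (3.1).

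Since $g_1^Tg_0\le0$ and $\|s_0\|=1/2$, we have $t_1=\bar t$. Also $w_1=\|g_0\|^2$, so $p_1=d^-/w$. Therefore $d_1=d^+$.

*The later steps.* The first coordinate of $d^\pm$ is $\mp A(1-\beta)\cos\varphi$, so each direction points toward the axis $x^{(1)}=0$. Fix $\tau\in(0,1)$ with $-r+\tau uw\le-\theta(1+\tau)r$. For $k\ge1$, let $\alpha_k$ be $1+\tau$ times the step size that reaches the axis.

Then $x_{k+1}^{(1)}=-\tau x_k^{(1)}$ and $\sum_{k\ge1}\|s_k\|=O(\xi)$. For small $\xi$, only the first two pieces of $f$ are met, the gradients alternate, and $t_k=\bar t$. The choice of $\tau$ gives (2.4), and $uw/r\le\bar u/(1-\bar u)$ gives (3.1). The iterates converge to a point $x^*$ of the axis, where $\partial f(x^*)=[g^-,g^+]$ and $m_0(x^*)=\sin\varphi$. ∎

For $\sigma\le1/3$, take $\bar u=\sigma/(1+\sigma)$. Then (3.1) implies (2.6), and (3.2) gives
$$m_0(x^*)\ge(1+\sigma)^{-3/2}K_0\,M_0(x^*).$$
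Thus (1.5) is optimal up to a factor $1+O(\sigma)$, uniformly in $\lambda$.

*Remark 3.2.* Let $\lambda\le1$, and let $f(x)=\lambda|x^{(1)}|+x^{(2)}$ near the origin. When $g_k=(\pm\lambda,1)$, use $d_k=(\mp1/\lambda,-1)$ in place of (2.1). Then
$$g_k^Td_k\le-\|g_k\|^2,\qquad\|d_k\|=\|g_k\|/\lambda,$$
so the conclusions of [7, Lemmas 2.2 and 2.5] hold. Steps that slightly overshoot the axis satisfy (2.4)-(2.6), and they converge to a point with $m_0=1$, $D_0=2\lambda$ and $M_0=\sqrt{1+\lambda^2}$. For small $\lambda$ this violates (1.4), and if $\sigma$ is also small it violates (1.5). Theorem 2.6 therefore depends on the recurrence (2.1), and not only on those two properties.

**Example 3.3.** *There is an absolute constant $C$ with the following property. For all $\lambda>0$, $\bar t\le1/2$ and $0<\theta<\sigma<1$, some run satisfying (2.4)-(2.5) on a locally Lipschitz function converges to a nonstationary point $x^*$ with*
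$$D_0(x^*)\le C\,\Omega\,m_0(x^*).$$

*Proof.* Let $\Omega_0\le1/4$ be a small absolute constant, to be fixed at the end. Example 3.1 with $\bar u=1/4$ gives $m_0(x^*)>1/4$ and $D_0(x^*)\le2$. This settles the case $\Omega\ge\Omega_0$.

Suppose now that $\Omega<\Omega_0$. Then $\lambda\le\Omega^3$, $0<\hat t\le1/4$ and $\lambda=\Omega\nu$. We first construct the vectors $g_k$ and $d_k$, choosing $\alpha_k$ so that $\|s_k\|=4^{-k}$. Afterwards we construct $f$.

*The sequence.* Let $g_0=(0,-\lambda)$ and $g_1=e=(1,0)$. Then $u_1=0$ and $P_1=1/\lambda$. For $k\ge1$, let $\varphi_k$ be the polar angle of $g_k$, with $\varphi_1=0$. The polar angle of $d_k$ has the form
$$\varphi_k+\varsigma_k(\pi/2+\zeta_k),\qquad\varsigma_k=\pm1,\qquad\zeta_k=\arcsin\frac1{\|g_k\|V_k}.$$
Put $\hat u=\frac12\min\{\hat t,\sigma\}$. For $k\ge2$ we prescribe $\|g_k\|$ and $u_k$ as follows:

- if $k$ is even, then $\|g_k\|=1-\hat t$ and $u_k=0$;
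- if $k$ is odd and $\varsigma_{k-1}\varphi_{k-1}<315\Omega$, then $\|g_k\|=1$ and $u_k=-\hat u$ (an *amplification*);
- otherwise $\|g_k\|=1$ and $u_k=2$ (a *reversal*).

By (2.7), $P_k$ does not depend on the direction of $g_k$. The prescribed value of $u_k$ is obtained by taking
$$\varphi_k=\varphi_{k-1}+\varsigma_{k-1}(\zeta_{k-1}+\zeta_k'),\qquad\zeta_k'=\arcsin\frac{u_k}{\|g_k\|P_k}.$$
The bound (3.4) below shows that the arcsine is defined. By (2.8), the sign $\varsigma_k$ changes exactly at the reversals.

Consider an amplification. Since $u_{k-1}=0$, we have $r_{k-1}=1$ and
$$V_{k-1}\le\frac{1+1/\lambda}{1-\hat t}\le\frac2\lambda.$$
Thus $V_{k-1}\le2P_k$ and $g_k^Tv_{k-1}\ge-2\hat u\ge-\sigma$. This verifies (2.5), which is immediate at the other steps.

At an amplification we also have $g_k^Ty_{k-1}\ge\hat t$ and $g_k^Ts_{k-1}<0$, so $t_k\ge\hat t$. As $r_k\le5/4$, the identity in (2.11) gives $q_k\ge1+\nu/5$. At a reversal, $|q_k|=1/(3+2t_k)\ge1/5$. All three kinds of step have $r_k\ge1$, so (2.7) and (2.8) yield
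$$P_{k+1}\ge\min\{1/\lambda,\ |q_k|P_k\}.\tag{3.3}$$

We prove by induction that
$$P_k\ge\frac1{5\lambda}\ \text{ for all }k\ge1,\qquad P_k\ge\frac1\lambda\ \text{ at each reversal}.\tag{3.4}$$
As long as (3.4) holds, $V_{k-1}\ge P_k$ gives $\sin\zeta_{k-1}\le7\lambda$ for $k\ge2$. At a reversal, $0\le\sin\zeta_k'\le2\lambda$. At an amplification, $0\le-\sin\zeta_k'\le2\hat u/V_{k-1}\le\sin\zeta_{k-1}$. Therefore
$$0\le\zeta_{k-1}+\zeta_k'\le15\lambda.\tag{3.5}$$

By (3.3), $P_k\ge1/\lambda$ up to the first reversal. After a reversal at index $k$, we have $P_{k+1}\ge1/(5\lambda)$ and $\varsigma_k\varphi_k\le-315\Omega$. By (3.5), the next reversal $k'$, if there is one, satisfies
$$k'-1-k\ge\frac{630\Omega}{15\lambda}=\frac{42}\nu.$$
At least $20/\nu$ amplifications lie between $k$ and $k'$, and $(1+\nu/5)^{20/\nu}\ge5$. So (3.3) preserves the bound $1/(5\lambda)$ and gives $P_{k'}\ge1/\lambda$. This proves (3.4).

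The reversal rule and (3.5) now give $|\varphi_k|\le315\Omega+45\lambda$. Hence
$$\|g_k-e\|\le361\,\Omega\qquad(k\ge1).\tag{3.6}$$

*The function.* Set
$$x_k=-\sum_{j\ge k}s_j,\qquad h_k=-\sum_{j\ge k}(g_j-e)^Ts_j.$$
Then $\frac23\,4^{-k}\le\|x_k\|\le\frac43\,4^{-k}$, so the balls with centers $x_k$ and radii $4^{-k}/6$ are disjoint. Fix a smooth function $b$ that is supported in the open unit ball and equals $1$ near $0$. Define
$$f(x)=e^Tx+\sum_{k\ge0}b\big(6\cdot4^k(x-x_k)\big)\big[h_k+(g_k-e)^T(x-x_k)\big]+\max\{0,\|x\|-2\}^2.$$
This function is continuous and coercive, and it is continuously differentiable away from $0$. Moreover,
$$\nabla f(x_k)=g_k,\qquad f(x_{k+1})-f(x_k)=g_k^Ts_k.$$
So (2.4) holds, and we have a run of the method that converges to $x^*=0$.

By (3.6), $|h_k|\le482\,\Omega\,4^{-k}$ for $k\ge1$. It follows that $\|\nabla f(x)-e\|\le C_1\Omega$ for $0<\|x\|<1/2$, with an absolute constant $C_1$. Thus $f$ is locally Lipschitz, and $\partial f(0)$ lies in the ball of radius $C_1\Omega$ about $e$. Taking $\Omega_0\le1/(2C_1)$ gives $m_0(0)\ge1/2$ and $D_0(0)\le2C_1\Omega$. ∎

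## 4. CONCLUSIONS

The convergence theorem of [7] is the smooth case of estimate (1.4), which holds for every locally Lipschitz function that is bounded below. Strong Wolfe steps with $\sigma\le1/2$ give the further estimate (1.5), and with it the convergence results of Corollary 2.7(b) and (c).

For $\bar t\le1/2$ and $\sigma\le1/3$, the examples determine the best constant in (1.4) up to an absolute factor and the best constant in (1.5) up to a factor $1+O(\sigma)$. In particular, the order $\lambda^{-1/3}$ as $\lambda\to0$ is exact for fixed $\sigma$ and $\bar t>0$ in this range. The examples also show that no fixed parameters in this range guarantee exact stationarity on all locally Lipschitz functions.
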